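# Recycled Particle Filters: estimating the likelihood with the fewest transition kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters provide unbiased estimators of the likelihood of a state-space model. To reach relative error $\varepsilon$ on $T$ observations, they construct of order $T^2/\varepsilon^2$ transition kernels, each requiring a run of the dynamical model. We show that for time-homogeneous models most of these kernels are unnecessary. We introduce the *recycled particle filter*, which builds all its kernels before seeing the data and reuses them throughout the run. Its likelihood estimator is nonnegative and exactly unbiased. Under the usual strong mixing assumption, and with no smoothness, it needs $O(T/\varepsilon^2)$ kernels in total when the data come from the model. If the law of the data is within Kullback–Leibler divergence $D$ of the model, the optimal number of kernels over all algorithms is of order $T\min\{1+D,T\}/\varepsilon^2$. For models of fixed dimension with additive Gaussian noise and measurable dissipative dynamics, we drop the mixing assumption and make the entire running time nearly linear in $T$.

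## 1 Introduction

State-space models (SSMs) describe a hidden Markov process observed through noise. Model comparison and parameter inference in SSMs rest on the likelihood, which is usually estimated with a particle filter (PF). The estimator is unbiased, so it can be used inside exact Markov chain Monte Carlo (Andrieu et al., 2010). With $M$ particles and $T$ observations its relative variance is of order $T/M$ (Cérou et al., 2011; Bérard et al., 2014). Hence $M$ must grow like $T$, and the dynamics are run about $T^2$ times.

In the optimized auxiliary particle filter (OAPF), Branchini and Elvira (2021) separate the number of particles from the number of kernels in a mixture proposal. They find experimentally that very few kernels suffice, and leave the analysis open. Their importance weights, however, still use a new transition kernel for every particle at every step. This suggests a more basic question: *how many kernels are needed at all, counting both the proposal and the weights, over the whole run?*

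In this paper we answer this question up to constant factors. For data from the model, a bounded number of kernels per observation is enough, although the number of particles grows like $T$.

Section 2 reviews PFs and defines the cost. Section 3 presents the algorithms and theorems. Section 4 discusses earlier work, Section 5 gives examples, and Section 6 concludes. All proofs are in the supplement.

**Contributions.** (1) We introduce the recycled particle filter (RPF), in which particles are moved by a fixed library of random maps. No lineage uses a map twice, and this makes the likelihood estimator unbiased.

(2) We prove that the RPF has relative variance $O(T/M)$, on average over data from the model, using $O(M)$ kernels instead of $MT$. We also bound its error under misspecification.

(3) We prove matching lower bounds for all algorithms, biased or not, at every level of misspecification.

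(4) For additive Gaussian noise, we give a nonnegative unbiased estimator with running time $T\varepsilon^{-2}\operatorname{polylog}(T/\varepsilon)$. This is optimal up to the logarithmic factor.

## 2 Background

### 2.1 State-Space Models and Particle Filtering

States and observations take values in standard Borel spaces. The first state has law $\eta_1$. Given $X_{t-1}$, the state $X_t$ has density $f(\cdot|X_{t-1})$ with respect to a measure $\psi$. Given $X_t$, the observation $Y_t$ has density $g(\cdot|X_t)$ with respect to a measure $\nu$. Neither density depends on $t$.

Let $\eta_t$ and $\pi_t$ be the laws of $X_t$ given $y_{1:t-1}$ and $y_{1:t}$, respectively. The likelihood is
$$
Z=\prod_{t=1}^T p_t(y_t),\qquad p_t(y)=\int g(y|x)\,\eta_t(dx).
$$
We write $P$ for the law of $Y_{1:T}$ under the model. Except when discussing Gaussian noise, we make the standard strong mixing assumption.

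**Assumption 1.** The measures $\psi$ and $\nu$ are probabilities, and $\kappa^{-1}\le f,g\le\kappa$ for some $\kappa\ge2$.

The letter $C$ denotes constants that depend only on $\kappa$ and may change from line to line.

The bootstrap PF (Gordon et al., 1993) weights particles by $g$, resamples them, and moves them with $f$. Under Assumption 1 and for $M\ge CT$, its likelihood estimator has relative variance at most $CT/M$ for every data sequence (Cérou et al., 2011).

### 2.2 Mixture Proposals and Their Cost

Auxiliary PFs (Pitt and Shephard, 1999) use the next observation when resampling. The marginal PF (Klaas et al., 2005) and the OAPF sample from a mixture and give a point $x$ the weight
$$
\frac{g(y_t|x)\sum_{m}w_{t-1}^{(m)}f(x|x_{t-1}^{(m)})}{\sum_k\lambda_t^{(k)}q_t^{(k)}(x)}.
$$
However sparse the denominator is, the numerator contains $M$ new kernels at each step.

**Optimality criterion.** A *kernel query* at $x$ returns the function $f(\cdot|x)$. If $X_t=F(X_{t-1})+\text{noise}$, a query is one evaluation of $F$, for instance one solve of a differential equation. An algorithm is given the data and $\eta_1,\psi,\nu,g,\kappa$. It learns about $f$ only through queries, which may be adaptive and randomized.

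Suppose that the data have an unknown law $Q$ with $\mathrm{KL}(Q\|P)\le D$. Here $D$ refers to the whole record: $D=0$ means that the model is correct, and a fixed discrepancy per observation gives $D$ of order $T$. We ask that
$$
\mathbb E\min\{1,|\log(\widehat Z/Z)|\}\le\varepsilon, \tag{1}
$$
where the expectation covers both the data and the algorithm. The left side is at most $2\,\mathbb E|\widehat Z/Z-1|$.

Let $K^*(T,D,\varepsilon)$ be the least worst-case expected number of queries among algorithms that achieve (1) for every model satisfying Assumption 1 and every such $Q$. The bootstrap PF gives $K^*\le CT^2/\varepsilon^2$.

## 3 Recycled Particle Filters

### 3.1 The RPF Framework

We represent the transition by a random map with finite range, using the rejection coupler of Murdoch and Green (1998). Draw independent pairs $(z_j,u_j)\sim\psi\otimes\mathrm{Unif}(0,\kappa)$ up to and including the first one with $u_j\le1/\kappa$. Let $R$ be the list of points drawn, and set
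$$
\Phi(x)=z_j\quad\text{for the first } j \text{ with } u_j\le f(z_j|x).
$$
For each fixed $x$ this is a rejection sampler, so $\Phi(x)$ has density $f(\cdot|x)$. Every $x$ accepts the last pair. Thus $\Phi$ takes values in $R$, and $\mathbb E|R|=\kappa^2$.

**Algorithm 1: Recycled Particle Filter** ($M\ge2T$)

1. Draw independent copies $(\Phi_i,R_i)$, $i=1,\dots,M$. Independently draw $x_1^{(1)},\dots,x_1^{(M)}$ from $\eta_1$, and give each particle an empty list $S_1^{(m)}$.
2. Query the kernels at the initial particles and at all points of $R_1,\dots,R_M$. No further query is made.
3. For $t=1,\dots,T$:
   - (a) *Weighting step.* Set $\widehat p_t(y)=\frac1M\sum_m g(y|x_t^{(m)})$, and compute normalized weights $w_t^{(m)}\propto g(y_t|x_t^{(m)})$.
   - (b) *Sampling step* (if $t<T$). Independently for each $m$, draw an ancestor $a$ from $w_t$, and draw $i$ uniformly among the indices not in $S_t^{(a)}$. Set $x_{t+1}^{(m)}=\Phi_i(x_t^{(a)})$, and let $S_{t+1}^{(m)}$ be $S_t^{(a)}$ followed by $i$.
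4. Return $\widehat Z=\prod_t\widehat p_t(y_t)$ and $\widehat\pi_t=\sum_m w_t^{(m)}\delta_{x_t^{(m)}}$.

The expected number of queries is at most $(1+\kappa^2)M$. If the lists are stored as persistent search trees, the remaining expected work is $O(MT\log T)$. This is the cost of the bootstrap PF up to the logarithm.

### 3.2 RPF Estimators

**Theorem 1.** *Under Assumption 1, the RPF has the following properties.*

*(a) For every data sequence, $\mathbb E\widehat Z=Z$.*

*(b) If $Y_{1:T}\sim P$ and $M\ge CT$, then*
$$
\mathbb E\big(\widehat Z/Z-1\big)^2\le CT/M .
$$

*(c) If $Y_{1:T}\sim Q$ with $\mathrm{KL}(Q\|P)\le D$, and $M\ge CT(1+D)$, then*
$$
\mathbb E\big|\log(\widehat Z/Z)\big|\le C\sqrt{T(1+D)/M}.
$$
*Moreover, $\mathbb E(\widehat\pi_t(\varphi)-\pi_t(\varphi))^2\le C/M$ for every $t\le T$ and every $|\varphi|\le1$.*

*Proof:* See Section A.1. □

The mechanism differs from that of an ordinary PF. The library makes an error of order $M^{-1/2}$ that persists at every step, so one might expect a total error of order $T/\sqrt M$. However, $\widehat p_t$ and $p_t$ are both probability densities. When $Y_t$ comes from the model, the ratio $\widehat p_t(Y_t)/p_t(Y_t)$ therefore has conditional mean one. The randomness of the data supplies the cancellation that fresh simulation usually provides.

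The main difficulty is depletion. A lineage can consume a fixed fraction of the library, and resampling favors maps that fit the data. We must show that the unused maps remain representative.

### 3.3 Optimality of the Number of Kernels

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for $T\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) For $0\le D\le T$, we have $K^*(T,D,\varepsilon)\ge cT(1+D)/\varepsilon^2$.*

*(b) Suppose that the transition density may depend on time, and that a query returns $f_t(\cdot|x)$ for one pair $(t,x)$. Then $cT^2/\varepsilon^2$ queries are necessary, even for $D=0$.*

*Proof:* See Section A.2. □

We combine this with Theorem 1(c) for $D\le T$, and with the bootstrap PF for $D>T$.

**Corollary 1.** *For $T\ge2$, $0<\varepsilon\le\varepsilon_0$ and every $D\ge0$,*
$$
c\,\frac{T\min\{1+D,T\}}{\varepsilon^2}\;\le\;K^*(T,D,\varepsilon)\;\le\;C\,\frac{T\min\{1+D,T\}}{\varepsilon^2}.
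$$

The quadratic cost is therefore optimal for methods that must handle arbitrary data or time-varying dynamics. It drops to linear when the dynamics are fixed and the model fits.

### 3.4 Fixed Kernels, Evaluation Points, and Running Time

The RPF saves kernel queries but not arithmetic. With Gaussian noise we can save both. Consider
$$
X_1\sim\mathcal N(0,I_d),\qquad X_t\sim\mathcal N(F(X_{t-1}),I_d),\qquad Y_t\sim\mathcal N(H(X_t),I_{d'}). \tag{2}
$$
We assume only that $F$ and $H$ are measurable and that, for given norms and constants $a<1$ and $B$,
$$
|F(x)|\le a|x|+B,\qquad |H(x)|\le B(1+|x|). \tag{3}
$$

Lemma 4 writes every Gaussian as a countable mixture
$$
\mathcal N(x;u,I)=\sum_k\lambda_k(u)\,q_k(x), \tag{4}
$$
whose kernels $q_k$ do not depend on $u$. We use (4) for both states and observations, and add a starting label $\star$ with $q_\star=\mathcal N(0,I_d)$.

From a state label $k$, draw an evaluation point $x\sim q_k$. Then independently draw an observation label $j\sim\lambda(H(x))$ and a state label $k'\sim\lambda(F(x))$. Call $o=(j,k')$ an *outcome*, and let $\Pi_k$ be its law.

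A path is a sequence $\omega=(o_1,\dots,o_T)$, with $o_t=(j_t,k_{t+1})$ and $k_1=\star$. Inserting (4) into the likelihood gives
$$
Z=\sum_\omega\Pi(\omega)\,q_\omega(y),\qquad \Pi(\omega)=\prod_t\Pi_{k_t}(o_t),\qquad q_\omega(y)=\prod_tq_{j_t}(y_t). \tag{5}
$$

**Algorithm 2: Recycled Mixture Filter** ($N\ge2T$ evaluation points per kernel)

1. *Tabulation step.* Starting from $\star$, draw a table of $N$ independent outcomes from $\Pi_k$ for each state label $k$ encountered. Stop when no new label appears. Let $N_k(o)$ count the occurrences of $o$ in table $k$.
2. *Filtering step.* Put $\widetilde\Pi(\omega)=\prod_t\big(N_{k_t}(o_t)/N\big)$. Compute $\widetilde Z=\sum_\omega\widetilde\Pi(\omega)q_\omega(y)$ by the forward recursion on the mixture weights. If $\widetilde Z=0$, return $0$.
3. *Correction step.* By backward sampling, draw one path with probability $\widetilde\Pi(\omega)q_\omega(y)/\widetilde Z$. Return
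$$
\widehat Z=\widetilde Z\,\frac{\overline\Pi(\omega)}{\widetilde\Pi(\omega)},\qquad \overline\Pi(\omega)=\prod_t\frac{(N_{k_t}(o_t)-r_t)_+}{N-n_t},
$$
where $n_t=\#\{s<t:k_s=k_t\}$ and $r_t=\#\{s<t:(k_s,o_s)=(k_t,o_t)\}$.

The laws $\widetilde\Pi$ and $\overline\Pi$ describe drawing from the tables with and without replacement. We charge unit cost for real arithmetic, standard special functions, standard random variates, and evaluations of $F$ and $H$.

**Theorem 3.** *Assume (2) and (3). For every data sequence, Algorithm 2 returns a nonnegative unbiased estimator of $Z$. For $T\ge2$ and $0<\varepsilon\le1$, one can choose $N$ so that*
$$
\mathbb E\big|\widehat Z/Z-1\big|\le\varepsilon\qquad\text{when }Y_{1:T}\sim P,
$$
*with expected total running time at most $C'T\varepsilon^{-2}\log^{b}(eT/\varepsilon)$. The exponent $b$ depends only on $d,d'$. The constant $C'$ also depends on the norms and on $a,B$.*

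*Conversely, for $d=d'=B=1$ and $\varepsilon\le\varepsilon_0$, every algorithm with this accuracy needs $cT/\varepsilon^2$ expected evaluations on some such model.*

*Proof:* See Section A.3, and Section A.2 for the converse. □

## 4 Related Work

The closest work is that of Lee, Tiberi and Zanella (2019), from whom we take the term *recycling*. For independent latent variables, they reuse samples while excluding indices already chosen. Their estimator is unbiased and needs $O(T)$ simulations on data from the model, together with $O(T^2)$ function evaluations. They also show that it needs quadratically many simulations when all the potentials coincide. The exclusion idea and the averaging over data are theirs.

Their analysis relies on the likelihood being a product of expectations, which fails for SSMs. We treat dependent states, determine the sharp dependence on misspecification, prove lower bounds for all algorithms, and reduce the total running time in Theorem 3.

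Marginal weights never increase the asymptotic variance (Crucinio and Johansen, 2023), and twisted proposals can reduce it greatly (Guarniero et al., 2017). Both approaches build new kernels at every step. Sequential quasi-Monte Carlo improves the rate in $M$ under regularity conditions (Gerber and Chopin, 2015). Deligiannidis et al. (2018) and Yıldırım et al. (2018) obtain better scaling in $T$ for likelihood *ratios* at nearby parameters, rather than for the likelihood itself.

Grid filters (Kitagawa, 1987; Farmer, 2021) use the same points at all times, as does the random grid of Rust (1997) in dynamic programming. These approximations are biased, and their guarantees use regularity of the model. For very smooth models in low dimension, quadrature is already fast. Theorem 3 gives exact unbiasedness with no continuity at all.

Our proofs use the many-to-one formula and the telescoping stability argument of Del Moral (2004). They also use the size-biased law of Andrieu et al. (2010), here integrated over the data. The comparison of sampling with and without replacement over a small alphabet follows an idea of Diaconis and Freedman (1980).

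## 5 Examples

These examples are analytical. We report no numerical experiments.

**1. Toy example.** Let the state be $(b,j)\in\{\pm1\}\times\{1,\dots,n\}$, let $y\in\{\pm1\}$, and take $\eta_1,\psi,\nu$ uniform. For an unknown sign vector $F\in\{\pm1\}^n$, put
$$
f(b',j'|b,j)=1+b'F_j/2,\qquad g(y|b,j)=1+yb/2. \tag{6}
$$
Assumption 1 holds with $\kappa=2$, and a query reveals one sign. If $\theta$ is the average of the signs, then the observations are independent and
$$
Z=\prod_{t=2}^T(1+\theta y_t/4).
$$
Near $\theta=0$, the derivative of $\log Z$ is about $\frac14\sum_ty_t$. This is of order $\sqrt T$ for data from the model, and can be of order $\sqrt{T(1+D)}$ at divergence $D$. Since $K$ queries determine $\theta$ to accuracy $K^{-1/2}$, this explains the rate in Corollary 1.

**2. Nonlinear autoregression.** Let $X_t=F(X_{t-1})+\xi_t$ and $Y_t=H(X_t)+\zeta_t$, with bounded measurable $F,H$ and Laplace or Student noise. Assumption 1 holds with $\psi,\nu$ equal to the noise laws. The RPF evaluates $F$ and $H$ at $O(T/\varepsilon^2)$ points. All these evaluations can run in parallel before the data arrive.

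**3. Perturbed linear model.** With Gaussian noise, condition (3) holds in a suitable norm when $F$ is a stable linear map plus a bounded measurable function and $H$ has at most linear growth. Thresholds, switches and lookup tables are allowed.

**4. Bayesian parameter inference.** Suppose that the parameter is drawn from its prior and that our assumptions hold uniformly in it. The joint law of parameter and data can also be generated by drawing the data first and then the parameter from its posterior. Hence Theorems 1(b) and 3 bound the error averaged over the data and the posterior.

This is the relevant average for pseudo-marginal Metropolis–Hastings. Its stationary acceptance rate falls below that of the ideal chain by at most the posterior mean of $\mathbb E|\widehat Z/Z-1|$ (Andrieu and Vihola, 2015).

## 6 Conclusions

We have determined how many transition kernels are needed to estimate the likelihood of a strongly mixing, time-homogeneous SSM. The number is linear in $T$ for a correct model, and grows with misspecification until it reaches the familiar quadratic cost. Exact unbiasedness costs at most a constant factor. With Gaussian noise, the whole computation takes nearly linear time.

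These results concern the horizon and do not remove the curse of dimensionality. The constant $\kappa$ typically grows exponentially with dimension, and the exponent in Theorem 3 also grows with dimension. Theorem 3 controls the mean relative error rather than the variance.

## A Supplementary Material

### A.1 Theoretical Properties of the RPF Estimators

Theorem 1 rests on three lemmas, which we give first. Write $\widehat\eta_t=\frac1M\sum_m\delta_{x_t^{(m)}}$ and $\widehat Z_t=\prod_{s\le t}\widehat p_s(y_s)$. Let $\boldsymbol\Phi$ denote the library, including the lists $R_i$.

Let $\mathcal G_t$ be generated by the library, the particles and their lists up to time $t$, and $Y_{1:t-1}$. Put $\mathcal F_t=\mathcal G_t\vee\sigma(Y_t)$. We use two kinds of joint law for the data and the filter.

- Under $\mathbb P_Q$, the data have law $Q$ and are independent of the random numbers used by the algorithm.
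- Under $\mathbb P_*$, the filter generates its own data. Given $\mathcal G_t$, the observation $Y_t$ has density $\widehat p_t$.

The library has the same law under both, and the particles follow the same conditional rules. Multiplying conditional densities gives
$$
\frac{d\mathbb P_*}{d\mathbb P_P}=L:=\frac{\widehat Z}{Z}. \tag{7}
$$

We use the Orlicz norm $\|V\|=\inf\{r>0:\mathbb Ee^{|V|/r}\le2\}$, written $\|V\|_*$ under $\mathbb P_*$. It satisfies the triangle inequality for sums and integrals, and $\mathbb E|V|\le\|V\|$. By Jensen's inequality,
$$
\mathbb Ee^{|V|/r}\le A\ \text{ with } A\ge2\quad\Longrightarrow\quad\|V\|\le r\log_2A. \tag{8}
$$
If $\Sigma$ is a sum of at most $n$ independent centered variables, each confined to an interval of length $2$, then Hoeffding's lemma gives
$$
\mathbb E\exp\big(\Sigma^2/(4n)\big)\le2. \tag{9}
$$

**Lemma 1.** *Let $X_1\sim\eta_1$, and let $J_2,\dots,J_T$ be sampled uniformly without replacement from $\{1,\dots,M\}$. Take these independent of each other and of the library. Put $X_t=\Phi_{J_t}(X_{t-1})$. For fixed data and $h\ge0$,*
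$$
\mathbb E\Big[\widehat Z_{t-1}\frac1M\sum_mh(\boldsymbol\Phi,x_t^{(m)},S_t^{(m)})\Big]
=\mathbb E\Big[h(\boldsymbol\Phi,X_t,J_{2:t})\prod_{s<t}g(y_s|X_s)\Big]. \tag{10}
$$
*If $h$ does not depend on the data, then*
$$
\mathbb E_*\Big[\frac1M\sum_mh(\boldsymbol\Phi,x_t^{(m)},S_t^{(m)})\Big]=\mathbb E\,h(\boldsymbol\Phi,X_t,J_{2:t}). \tag{11}
$$

*Proof:* Identity (10) is immediate for $t=1$. For $t\ge2$, let $\bar h(\boldsymbol\Phi,x,S)$ be the average of $h(\boldsymbol\Phi,\Phi_i(x),(S,i))$ over $i\notin S$. Given $\mathcal F_{t-1}$, the variable on the left of (10) has mean
$$
\widehat Z_{t-2}\frac1M\sum_mg(y_{t-1}|x_{t-1}^{(m)})\,\bar h(\boldsymbol\Phi,x_{t-1}^{(m)},S_{t-1}^{(m)}).
$$
The induction hypothesis now gives (10). Integrating it over $y_{1:t-1}$ against $\nu^{\otimes(t-1)}$ gives (11). □

The maps $\Phi_{J_2},\dots,\Phi_{J_T}$ are independent copies of $\Phi$. Hence $(X_t)$ has the law of the hidden chain.

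Next we study the local error. For $|h|\le1$, put $fh(x)=\int h(x')f(x'|x)\psi(dx')$ and
$$
e_1(h)=\widehat\eta_1(h)-\eta_1(h),\qquad e_s(h)=\widehat\eta_s(h)-\sum_mw_{s-1}^{(m)}fh(x_{s-1}^{(m)})\quad(s\ge2).
$$

**Lemma 2.** *For each deterministic $|h|\le1$, there are nonnegative $\mathcal G_s$-measurable variables $u_s(h),v_s(h)$ with*
$$
e_s(h)^2\le C\big(u_s(h)+v_s(h)\big).
$$
*They satisfy $\|u_s(h)\|\le C/M$, both for any fixed data and under $\mathbb P_*$, and $\|v_s(h)\|_*\le CT/M^2$.*

*Proof:* For $s=1$, take $u_1=e_1^2$ and $v_1=0$, and apply (9).

For $s\ge2$, let $\xi_i(x)=h(\Phi_i(x))-fh(x)$. For fixed $x$, these variables are independent and centered, and lie in an interval of length $2$. The sampling step gives
$$
e_s(h)=a_s+\sum_m\frac{w_{s-1}^{(m)}}{M-s+2}\sum_{i\notin S_{s-1}^{(m)}}\xi_i(x_{s-1}^{(m)}),
$$
where $a_s$ is $\widehat\eta_s(h)$ minus its conditional mean given $\mathcal F_{s-1}$. We write the sum over unused maps as the sum over all maps minus the sum over used maps. Accordingly, define
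$$
b_s=\frac1M\sum_m\Big(\frac1M\sum_{i=1}^M\xi_i(x_{s-1}^{(m)})\Big)^2,\qquad
v_s=\frac1M\sum_m\Big(\frac1M\sum_{i\in S_{s-1}^{(m)}}\xi_i(x_{s-1}^{(m)})\Big)^2 .
$$
Since $w_{s-1}^{(m)}\le\kappa^2/M$ and $M-s+2\ge M/2$, Jensen's inequality yields
$$
e_s(h)^2\le2a_s^2+16\kappa^2(b_s+v_s).
$$
Set $u_s=a_s^2+b_s$. Applying (9) conditionally gives $\|a_s^2\|\le4/M$.

*The full library.* Put $G(x)=\exp\big((\sum_i\xi_i(x))^2/(8M)\big)$. By convexity,
$$
e^{Mb_s/8}\le\frac1M\sum_mG(x_{s-1}^{(m)}).
$$
If $s=2$, the particles are independent of the library, so the right side has mean at most $2$.

If $s\ge3$, the particle $x_{s-1}^{(m)}$ belongs to $R_j$, where $j$ is the last index in its list. Given $\mathcal F_{s-2}$, each value of $j$ has probability at most $2/M$. Hence
$$
\mathbb E\,G(x_{s-1}^{(m)})\le\frac2M\sum_j\mathbb E\sum_{z\in R_j}G(z).
$$
Condition on $(\Phi_j,R_j)$ and use $(\sum_i\xi_i(z))^2\le8+2(\sum_{i\ne j}\xi_i(z))^2$. By (9), each $G(z)$ has conditional mean at most $2e$. Thus $\mathbb Ee^{Mb_s/8}\le4e\kappa^2$, and (8) gives $\|b_s\|\le C/M$. This argument applies both for fixed data and under $\mathbb P_*$.

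*The used maps.* We have $v_2=0$. For $s\ge3$, convexity and (11) give
$$
\mathbb E_*\,e^{M^2v_s/(8T)}\le\mathbb E\exp\Big\{\frac1{8T}\Big(\sum_{r=2}^{s-1}\xi_{J_r}(X_{s-1})\Big)^2\Big\}.
$$
Since $X_{s-1}\in R_{J_{s-1}}$, we may bound the exponential by the sum of its values over that list. The earlier maps are independent of $(\Phi_{J_{s-1}},R_{J_{s-1}})$. Separating the term $r=s-1$ as above bounds the expectation by $2e\kappa^2$. Now apply (8). □

**Lemma 3.** *Let $|\varphi|\le1$, where $\varphi$ may depend measurably on $Y_t$. There are nonnegative variables $U_t(\varphi),V_t(\varphi)$ such that*
$$
(\widehat\eta_t(\varphi)-\eta_t(\varphi))^2\le U_t(\varphi)+V_t(\varphi).
$$
*For every $Q$, they satisfy*
$$
\mathbb E_QU_t(\varphi)\le C/M,\qquad\|U_t(\varphi)\|_*\le C/M,\qquad\|V_t(\varphi)\|_*\le CT/M^2 .
$$

*Proof:* For fixed data and $s\le t$, define
$$
\Gamma_{s,t}\varphi(x)=\mathbb E\Big[\varphi(X_t)\prod_{r=s}^{t-1}g(y_r|X_r)\,\Big|\,X_s=x\Big],\qquad
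\Psi_{s,t}(\mu)(\varphi)=\frac{\mu(\Gamma_{s,t}\varphi)}{\mu(\Gamma_{s,t}1)} .
$$
The ratio of any two values of $\Gamma_{s,t}1$ is at most $\kappa^4$.

Given $y_{s:t-1}$, the hidden chain has transitions proportional to $f(x'|x)\Gamma_{r+1,t}1(x')\psi(dx')$. Each dominates $\kappa^{-2}$ times a probability measure that does not depend on $x$. Therefore $\bar\varphi=\Gamma_{s,t}\varphi/\Gamma_{s,t}1$ has oscillation at most $2\rho^{t-s}$, where $\rho=1-\kappa^{-2}$.

Fix a point $x_0$ and put
$$
\beta_{s,t}=\frac{\Gamma_{s,t}1}{\kappa^4\,\Gamma_{s,t}1(x_0)},\qquad h_{s,t}=\beta_{s,t}\,\frac{\bar\varphi-\bar\varphi(x_0)}{2\rho^{t-s}} .
$$
Then $\kappa^{-8}\le\beta_{s,t}\le1$ and $|h_{s,t}|\le\beta_{s,t}$. Also,
$$
\Psi_{s,t}(\mu)(\varphi)=\bar\varphi(x_0)+2\rho^{t-s}\,\frac{\mu(h_{s,t})}{\mu(\beta_{s,t})}.
$$
For probability measures $\mu,\mu'$, it follows that
$$
|\Psi_{s,t}(\mu)(\varphi)-\Psi_{s,t}(\mu')(\varphi)|\le2\kappa^8\rho^{t-s}\big(|(\mu-\mu')(h_{s,t})|+|(\mu-\mu')(\beta_{s,t})|\big).
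$$
Take $\mu=\widehat\eta_s$ and $\mu'=\Psi_{s-1,s}(\widehat\eta_{s-1})$, with $\mu'=\eta_1$ when $s=1$. Then $\mu-\mu'=e_s$, and the differences on the left telescope to $\widehat\eta_t(\varphi)-\eta_t(\varphi)$. Cauchy–Schwarz and Lemma 2 give the claimed inequality with
$$
U_t(\varphi)=C\sum_{s\le t}\rho^{t-s}\big(u_s(h_{s,t})+u_s(\beta_{s,t})\big),
$$
and with $V_t(\varphi)$ defined in the same way from $v_s$.

For fixed data the test functions are deterministic, so Lemma 2 bounds the mean of $U_t$. Averaging over $Q$ proves the first estimate.

Under $\mathbb P_*$ the test functions depend only on $Y_{s:t}$. Given $\mathcal G_s$, this vector has density at most $\kappa^{t-s+1}$ with respect to $\nu^{\otimes(t-s+1)}$. Let $h^y$ denote either test function when $Y_{s:t}=y$. With $r=C/M$ from Lemma 2,
$$
\mathbb E_*\,e^{u_s(h^{Y_{s:t}})/r}\le\kappa^{t-s+1}\int\mathbb E_*\,e^{u_s(h^y)/r}\,\nu^{\otimes(t-s+1)}(dy)\le2\kappa^{t-s+1}.
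$$
By (8), the corresponding norm is at most $C(t-s+1)/M$. The same argument gives $C(t-s+1)T/M^2$ for $v_s$. Summing against $\rho^{t-s}$ finishes the proof. □

**Proof of Theorem 1.**

*Part (a).* Apply (10) with $t=T$ and $h=g(y_T|\cdot)$.

For the other parts, put $\Delta_t=\widehat p_t-p_t$ and
$$
W=\sum_{t=1}^T\Big(\Delta_t(Y_t)^2+\int\Delta_t^2\,d\nu\Big).
$$
Apply Lemma 3 to $g(Y_t|\cdot)/\kappa$ and to each $g(y|\cdot)/\kappa$, then integrate and sum. This gives $W\le U+V$, where for every $Q$,
$$
\mathbb E_QU\le CT/M,\qquad\|U\|_*\le CT/M,\qquad\|V\|_*\le CT^2/M^2. \tag{12}
$$
Both $p_t$ and $\widehat p_t$ are probability densities with values in $[\kappa^{-1},\kappa]$. In particular, $\int\Delta_t\,d\nu=0$.

*Part (b).* We have
$$
\mathbb E_*\Big[\frac{\widehat p_t(Y_t)^2}{p_t(Y_t)^2}\,\Big|\,\mathcal G_t\Big]
=1+3\int\frac{\Delta_t^2}{p_t}\,d\nu+\int\frac{\Delta_t^3}{p_t^2}\,d\nu
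\le\exp\Big(C_1\int\Delta_t^2\,d\nu\Big),
$$
with $C_1=3\kappa+\kappa^3$. Iterating gives $\mathbb E_*[L^2e^{-C_1W}]\le1$. By (7) and Cauchy–Schwarz,
$$
\mathbb E_PL^2=\mathbb E_*L\le\big(\mathbb E_*e^{C_1W}\big)^{1/2}.
$$
By (12), $\|C_1W\|_*\le r:=CT/M$. When $r\le1$, Jensen's inequality gives $\mathbb E_*e^{C_1W}\le2^r$. Since $\mathbb E_PL=1$, we obtain
$$
\mathbb E_P(L-1)^2\le2^{r/2}-1\le r.
$$

*Part (c).* Let $w=\mathbb E_QW$, which is finite. Let $q_t$ be the density of $Y_t$ given $Y_{1:t-1}$ under $Q$. Because the algorithm does not look ahead, $q_t$ is also the density of $Y_t$ given $\mathcal G_t$.

Put $\ell_t=\log(\widehat p_t/p_t)$, so that $|\ell_t|\le\kappa|\Delta_t|$. Decompose
$$
\log L=\sum_t\Big(\ell_t(Y_t)-\int\ell_tq_t\,d\nu\Big)+\sum_t\int\ell_t(q_t-p_t)\,d\nu+\sum_t\int\ell_tp_t\,d\nu .
$$
The first sum is a martingale with second moment at most $\kappa^2w$. Each term of the third has absolute value $\mathrm{KL}(p_t\|\widehat p_t)\le\kappa\int\Delta_t^2\,d\nu$.

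For the second sum, use Cauchy–Schwarz and $\int(\sqrt{q_t}-\sqrt{p_t})^2d\nu\le\mathrm{KL}(q_t\|p_t)$ to get
$$
\Big|\int\ell_t(q_t-p_t)\,d\nu\Big|^2\le2\,\mathrm{KL}(q_t\|p_t)\int\ell_t^2(q_t+p_t)\,d\nu .
$$
The chain rule gives $\sum_t\mathbb E_Q\mathrm{KL}(q_t\|p_t)\le D$. A further use of Cauchy–Schwarz bounds the mean absolute value of the second sum by $\sqrt{2\kappa^3Dw}$. Hence
$$
\mathbb E_Q|\log L|\le C\big(\sqrt{(1+D)w}+w\big). \tag{13}
$$

It remains to bound $w$. From (7) and (13),
$$
\mathrm{KL}(\mathbb P_Q\|\mathbb P_*)=\mathrm{KL}(Q\|P)-\mathbb E_Q\log L\le C(1+D+w). \tag{14}
$$
The variational formula for relative entropy gives, for every $V'\ge0$,
$$
\mathbb E_QV'\le\|V'\|_*\big(\log2+\mathrm{KL}(\mathbb P_Q\|\mathbb P_*)\big). \tag{15}
$$
We apply (15) only to the depletion term $V$, since (12) already controls $U$ under $\mathbb P_Q$. This yields
$$
w\le C\frac TM+C\frac{T^2}{M^2}(1+D+w).
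$$
If $M$ is at least a sufficiently large multiple of $T(1+D)$, the term in $w$ can be absorbed on the left, and $w\le CT/M$. Inserting this in (13) proves the likelihood bound.

Finally, Lemma 3, (14) and (15) give
$$
\mathbb E_Q(\widehat\eta_t(\varphi)-\eta_t(\varphi))^2\le\frac CM+\frac{CT(1+D)}{M^2}\le\frac{C}{M}.
$$
The filtering estimate is the ratio of the $\widehat\eta_t$-integrals of $g(Y_t|\cdot)\varphi$ and $g(Y_t|\cdot)$, and its denominator is at least $1/\kappa$. Applying the last bound to these two functions, divided by $\kappa$, completes the proof. □

### A.2 Lower Bounds

All constants in this section are absolute.

We treat two families together. The first is the toy model (6). The second is (2) with $d=d'=1$ and $F=0$, where $H$ equals an unknown sign on each of $n$ intervals of equal standard normal probability.

In both families a query reveals at most one of $n$ signs, whose average we call $\theta$. There are $T'\in\{T-1,T\}$ informative observations, which are independent with density $1+\theta s(y)$ with respect to a symmetric probability measure $\nu$. In the first family $s(y)=y/4$. In the second, $s(y)=\tanh y$ and $\nu=\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$. In each case $s$ is odd, $|s|\le1$, and $v=\int s^2d\nu>0$.

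We will use the following fact. Let $\delta\le1/4$ with $1/\delta$ an integer, and let $n\ge8k$ be a multiple of $2/\delta$. Choose the sign vector uniformly among those with average $\pm\delta$. After $i<k$ distinct queries with $r$ positive answers, a new answer is positive with probability
$$
\frac{n(1\pm\delta)/2-r}{n-i}\in[1/4,3/4].
$$
These two probabilities differ by at most $2\delta$. Thus each of the first $k$ answers contributes at most $C\delta^2$ to the divergence between the two cases, however the queries are chosen.

**Proof of Theorem 2(a) and of the converse in Theorem 3.** Suppose that an algorithm satisfies (1) with at most $K$ expected queries on every instance. We choose a large constant $A$ below, and then choose $\varepsilon_0$ so that $A\varepsilon_0$ is small.

Take $\delta$ with $1/\delta$ an integer and
$$
A\varepsilon\le\delta\sqrt{T(1+D)}\le2A\varepsilon,
$$
and put $\mu=\frac14\sqrt{D/T}$. For $\theta=\pm\delta$, choose the signs uniformly as above. Let the informative observations be independent with density $1+(\theta+\mu)s$. Call this data law $Q_\theta$. Its divergence from the model is at most $T\mu^2/(1-\delta)\le D$, so it is admissible.

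Let $Z_\pm$ be the likelihoods for $\theta=\pm\delta$. Then
$$
G:=\log(Z_+/Z_-)=\sum_t\zeta(Y_t),\qquad\zeta=2\operatorname{artanh}(\delta s).
$$
The function $\zeta$ is odd, has the sign of $s$, and satisfies $2\delta|s|\le|\zeta|\le3\delta$. Under $Q_\delta$, therefore,
$$
\mathbb E\zeta^2\ge4\delta^2v,\qquad2\delta\mu v\le\mathbb E\zeta\le3\delta(\delta+\mu).
$$
Using independence, $D\le T$ and $T\delta^2\le1$, we get
$$
\mathbb EG^2\ge c\,\delta^2T(1+D),\qquad\mathbb EG^4\le C\big(\delta^2T(1+D)\big)^2.
$$
By the Paley–Zygmund inequality, $Q_\delta(|G|\ge c_1A\varepsilon)\ge c_2$, with $c_1,c_2>0$ independent of $A$.

Put $k=\lceil4K/c_2\rceil$. Let $\mathcal E$ be the event that the algorithm makes at most $k$ queries and
$$
|G|\ge c_1A\varepsilon,\qquad|\log(\widehat Z/Z_+)|<c_1A\varepsilon/2.
$$
On $\mathcal E$ we also have $|\log(\widehat Z/Z_-)|>c_1A\varepsilon/2$. By (1) and Markov's inequality,
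$$
\mathbb P_+(\mathcal E)\ge\frac{3c_2}4-\frac2{c_1A},\qquad\mathbb P_-(\mathcal E)\le\frac2{c_1A}.
$$
With $A=16/(c_1c_2)$, these probabilities differ by at least $c_2/2$.

The event $\mathcal E$ is determined by the data, the random numbers of the algorithm, and the first $k$ answers. Each observation contributes at most $8\delta^2$ to the divergence between the two cases. Given $\theta$, the data are independent of the arrangement of the signs, so each answer contributes at most $C\delta^2$. Pinsker's inequality now gives $(T+k)\delta^2\ge c_3$.

For small $\varepsilon_0$ we have $T\delta^2\le4A^2\varepsilon^2\le c_3/2$. Hence $k\ge c_3/(2\delta^2)\ge2$, and so $K\ge cT(1+D)/\varepsilon^2$.

The first family proves Theorem 2(a). The second, with $D=0$, proves the converse in Theorem 3, because mean relative error $\varepsilon$ implies (1) with $2\varepsilon$. □

**Proof of Theorem 2(b).** Use (6) with an independent sign vector at each time. Its average is $\delta\sigma_t$, where $\sigma_2,\dots,\sigma_T$ are independent uniform signs. Choose $1/\delta$ an integer with $A\varepsilon\le\delta\sqrt T\le2A\varepsilon$, and draw the data from the model. Then
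$$
\log Z=\frac{T-1}2\log(1-\delta^2/16)+\operatorname{artanh}(\delta/4)\sum_{t=2}^T\sigma_tY_t .
$$

Stop the algorithm after $k=\lceil8K\rceil$ queries, where $K$ bounds its expected number of queries. Let $\mathcal H$ consist of the data, its random numbers, and the answers. The likelihood of $\mathcal H$ factorizes over the $\sigma_t$, so they remain independent given $\mathcal H$. Write $m_t=\mathbb E[\sigma_t|\mathcal H]$.

Each observation and each answer carries at most $C\delta^2$ of conditional information about $\sigma$. Pinsker's inequality and the chain rule give
$$
\frac12\sum_t\mathbb Em_t^2\le\sum_tI(\sigma_t;\mathcal H)\le I(\sigma;\mathcal H)\le C(T+k)\delta^2. \tag{16}
$$

Suppose that $\sum_t\mathbb Em_t^2\le(T-1)/8$. With probability at least $5/8$, the algorithm has finished and $\sum_t(1-m_t^2)\ge(T-1)/2$.

On this event its output is determined by $\mathcal H$. For any number $z$, the variable $\sum_t\sigma_tY_t-z$ has conditional second moment at least $(T-1)/2$. Its conditional fourth moment is at most $C$ times the square of its second moment. By Paley–Zygmund, the error in $\log Z$ is therefore at least $cA\varepsilon$ with probability at least $c$.

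This contradicts (1) when $A$ is large and $A\varepsilon_0$ is small. Hence (16) forces $(T+k)\delta^2\ge cT$. Since $\delta$ is small, $k\ge cT/(2\delta^2)$, and the claim follows. □

### A.3 Models with Gaussian Noise

Constants in this section may depend on $d,d',a,B$ and the norms.

**Lemma 4.** *In dimension one, (4) holds with labels $k=(c,\pm,n)$, $c\in\mathbb Z$, $n\ge0$, and kernels*
$$
q_{c,+,n}(c+z)\propto z^ne^{-z^2/2}\,\mathbf 1_{z\ge0},\qquad q_{c,-,n}(c-z)\propto z^ne^{-z^2/2-z}\,\mathbf 1_{z>0}.
$$
*A label drawn from $\lambda(u)$ has $c=\lfloor u\rfloor$ and $\mathbb P(n>l)\le Ce^{-l}$. If $n\le l$, a draw from $q_k$ has $\mathbb P(|x-c|>3\sqrt l)\le Ce^{-l}$.*

*Proof:* Let $\phi$ be the standard normal density, and put $c=\lfloor u\rfloor$ and $v=u-c$. Then
$$
\phi(z-v)=\phi(v)\,e^{-z^2/2}\sum_{n\ge0}\frac{(vz)^n}{n!},\qquad
\phi(z+v)=\phi(v)\,e^{-z^2/2-z}\sum_{n\ge0}\frac{((1-v)z)^n}{n!}.
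$$
Use the first identity at $x=c+z$ with $z\ge0$, and the second at $x=c-z$ with $z>0$. All terms are nonnegative, which proves (4).

To sample a label, draw $x\sim\mathcal N(u,1)$, record its side of $c$, and put $z=|x-c|$. Then draw $n$ from the Poisson law with mean $vz$ or $(1-v)z$, according to the side. This mean is at most $1+|x-u|$, so $\mathbb Ee^n\le C$.

Under $q_{c,+,n}$, the variable $z^2$ is chi-square with $n+1$ degrees of freedom. Under $q_{c,-,n}$ it is stochastically smaller, since the extra factor $e^{-z}$ is decreasing. Thus $\mathbb Ee^{z^2/4}\le2^{(n+1)/2}$ in both cases. Markov's inequality gives both tail bounds. □

In higher dimension we take products over coordinates, so that $c$ and $n$ become vectors.

The one-dimensional kernels are log-concave with explicit modes. Their normalizing constants are gamma values, or follow from the normal distribution function by the recursion obtained from integration by parts. They can therefore be sampled in constant expected time after a setup linear in $n$ (Devroye, 1986, Chapter VII).

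**Lemma 5.** *For each integer $l\ge1$ there are sets $\mathcal K_l\ni\star$ of state labels and $\mathcal J_l$ of observation labels such that*
$$
|\mathcal K_l|\le Cl^{3d/2},\qquad|\mathcal J_l|\le Cl^{3d'/2},\qquad\Pi_k(\mathcal J_l\times\mathcal K_l)\ge1-Ce^{-l}\quad\text{for all }k\in\mathcal K_l .
$$

*Proof:* Let $\gamma$ be the largest norm of a point of $[-1,1]^d$, and put $r=(B+4\gamma)/(1-a)$. Let $\mathcal K_l$ consist of $\star$ and the labels with $|c|\le r\sqrt l$ and $\max_in_i\le l$.

For $k\in\mathcal K_l$, a draw from $q_k$ satisfies $|x|\le(r+3\gamma)\sqrt l$, except with probability $Ce^{-l}$. This follows from Lemma 4, or from the Gaussian tail when $k=\star$. On that event, (3) gives
$$
\big|\lfloor F(x)\rfloor\big|\le a(r+3\gamma)\sqrt l+B+\gamma\le r\sqrt l,\qquad\big|\lfloor H(x)\rfloor\big|\le r'\sqrt l,
$$
for a constant $r'$. Let $\mathcal J_l$ consist of the observation labels with $|c|\le r'\sqrt l$ and $\max_in_i\le l$. The tail bound for $n$ in Lemma 4 gives the probability estimate. Counting lattice points gives the sizes. □

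**Proof of Theorem 3.** For the analysis, imagine that an independent table has been drawn for every state label. The algorithm reveals only those it reaches.

*Unbiasedness.* If $\overline\Pi(\omega)>0$, then $\widetilde\Pi(\omega)>0$. Hence
$$
\mathbb E[\widehat Z\mid\text{tables}]=\sum_\omega\overline\Pi(\omega)\,q_\omega(y).
$$
A path with law $\overline\Pi$ can be generated by shuffling each table and reading its next entry at each visit. No table is exhausted, since $N\ge T$. After averaging over the tables, these entries are independent draws from the corresponding $\Pi_k$. Thus $\mathbb E\overline\Pi=\Pi$, and (5) gives $\mathbb E\widehat Z=Z$.

*Error.* Given the tables, the mean of $|\widehat Z-\widetilde Z|$ is $\sum_\omega|\overline\Pi(\omega)-\widetilde\Pi(\omega)|\,q_\omega(y)$. Each $q_\omega$ integrates to one. Therefore, when $Y_{1:T}\sim P$,
$$
\mathbb E\Big|\frac{\widehat Z}Z-1\Big|=\int\mathbb E|\widehat Z-Z|\,dy\le\mathbb E\|\overline\Pi-\Pi\|_1+2\,\mathbb E\|\widetilde\Pi-\Pi\|_1. \tag{17}
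$$

Fix $l$. Stop each path at its first outcome outside $\mathcal J_l\times\mathcal K_l$, and replace that outcome by a symbol $\dagger$. Denote stopped laws by a superscript $\dagger$.

By Lemma 5, a path drawn from $\Pi$ is stopped with probability at most $CTe^{-l}$. For any path law $\Lambda$, the identity $\|\Lambda-\Pi\|_1=2\sum_\omega(\Pi(\omega)-\Lambda(\omega))_+$ gives
$$
\|\Lambda-\Pi\|_1\le\|\Lambda^\dagger-\Pi^\dagger\|_1+CTe^{-l}. \tag{18}
$$

The stopped chain has $A=|\mathcal J_l||\mathcal K_l|+1$ possible outcomes. The empirical law of $n$ independent outcomes has expected chi-square divergence at most $A/n$ from their law. The same bound therefore holds for KL divergence. Using the chain rule, and bounding the divergence of the current table by the sum over $\mathcal K_l$, we get
$$
\mathbb E\,\mathrm{KL}(\widetilde\Pi^\dagger\|\Pi^\dagger)\le T|\mathcal K_l|A/N .
$$

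Under $\overline\Pi$, the next outcome follows the empirical law of the unread entries in the current table. There are at least $N/2$ of them. Under the joint law of the tables and the path, they are independent draws from $\Pi_{k_t}$, given the earlier outcomes. The chain rule gives
$$
\mathbb E\,\mathrm{KL}(\overline\Pi^\dagger\|\Pi^\dagger)\le2TA/N .
$$

Pinsker's inequality, (17) and (18) now yield
$$
\mathbb E|\widehat Z/Z-1|\le5\sqrt{T|\mathcal K_l|A/N}+C_2Te^{-l},
$$
with $C_2\ge1$. Choose
$$
l=\lceil\log(2C_2T/\varepsilon)\rceil,\qquad N=\lceil100\,T|\mathcal K_l|A/\varepsilon^2\rceil .
$$
The error is then at most $\varepsilon$, and $N\le CT\varepsilon^{-2}l^{3d+3d'/2}$.

*Running time.* Let $l_*$ be the least $i\ge1$ such that all tables indexed by $\mathcal K_i$ have all their entries in $\mathcal J_i\times\mathcal K_i$. By Lemma 5 and a union bound,
$$
\mathbb P(l_*>i)\le CNi^{3d/2}e^{-i}.
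$$
Hence $l_*$ is finite almost surely, and $\mathbb El_*^p\le C_p(\log N)^p$ for each $p\ge1$.

The algorithm meets only labels in $\mathcal K_{l_*}$ and $\mathcal J_{l_*}$. It draws at most $N|\mathcal K_{l_*}|$ table entries. Its forward, backward and correction passes use $O(T|\mathcal K_{l_*}|^2|\mathcal J_{l_*}|)$ operations. Kernel setup and label lookup add a factor polynomial in $l_*$.

The expected running time is therefore at most $CN(\log N)^p$, for some $p$ depending only on $d,d'$. Substituting the chosen $N$ completes the proof. □
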